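\documentclass[10pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\GPD}{\mathrm{GPD}}
\newcommand{\CV}{\mathrm{CV}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Certifying generalized Pareto tails by threshold stability plots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Thresholds in tail modelling are commonly chosen where the plot of the estimated shape
parameter is flat. We prove that flatness forces goodness of fit, for the maximum
likelihood plot, for the residual coefficient of variation and for its transformed
version. The Kolmogorov--Smirnov distance to the fitted generalized Pareto distribution
is bounded linearly by the oscillation of the plot, and a similar bound holds on any
window of thresholds. The inequalities are deterministic and apply to every data set and
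every distribution. As consequences, the oscillation of the theoretical plot has the same
order as the error of the generalized Pareto approximation, and a threshold read from the
plot alone satisfies an oracle inequality for the whole residual distribution.
\end{abstract}

\maketitle

\section{Introduction}

Balkema and de Haan~\cite{BdH} and Pickands~\cite{Pickands} identified the possible limit
laws of the excesses over a high threshold. Write $F_t$ for the \emph{residual
distribution} of a random variable (r.v.) $X$ with distribution function $F$, that is, the
law of $X-t$ given $X>t$. Then $F$ lies in the maximum domain of attraction with index
$\xi$ exactly when $F_t$ is approximated, for high $t$, by a generalized Pareto
distribution $\GPD(\xi,\psi)$, whose tail function is
\[
\overline G(x)=(1+\xi x/\psi)_+^{-1/\xi},\qquad x\geq0 .
\]
Raising the threshold by $t$ turns $\GPD(\xi,\psi)$ into $\GPD(\xi,\psi+\xi t)$. The shape
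does not move, and for $\xi<1/2$ neither does the coefficient of variation ($\CV$), which
equals $c_\xi=(1-2\xi)^{-1/2}$.

Applied work uses this implication backwards. The \emph{stability plot} of Davison and
Smith~\cite{DS} displays the maximum likelihood (ML) estimate of $\xi$ against the
threshold, and the model is adopted where the plot is flat. The $\CV$-plot of del Castillo
\emph{et al.}~\cite{CDL} is read in the same way. Del Castillo and Padilla~\cite{CP} carry
it to heavy tails by the transformation $-1/(X+\psi/\xi)$, and base on it a multiple
threshold test and a selection algorithm. They argue that a sample whose residual $\CV$ is
nearly constant at enough thresholds can be treated as $\GPD$. Their support is the
theorem of Gupta and Kirmani~\cite{GK} that the residual $\CV$ characterizes a distribution
with finite variance. That theorem does not cover approximate constancy, finitely many
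thresholds, or a transformation estimated from the data. For the ML plot, the recent review
of Belzile and Davison~\cite[Section~3.2]{BD} warns that such plots ``provide no assurance
that the model fits adequately''.

This paper shows that they do provide an assurance, and determines its size. Take any list
of real numbers. Let $(\xi_j,\psi_j)$ be any solution of the likelihood equations for the
$j$ largest excesses, and let $\widehat F_k$ be the empirical distribution of the $k$
largest excesses. If $d$ denotes the Kolmogorov distance, then
\begin{equation}\label{eq:main}
\sqrt k\;d\bigl(\widehat F_k,\GPD(\xi_k,\psi_k)\bigr)\leq
C\Bigl(\sqrt{j_0}+\max_{j_0\leq j\leq k}\sqrt j\;\frac{|\xi_j-\xi_k|}{|\xi_k|}\Bigr)
\end{equation}
for every $j_0\leq k$. The constant depends only on a compact subset of $(-1,\infty)$
containing $\xi_k\neq0$. So the fluctuation of the shape estimate alone dominates the
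Kolmogorov--Smirnov statistic. No independence, smoothness, moment or domain of attraction
assumption is made. The same holds for the transformed $\CV$-plot. For the ordinary
$\CV$-plot it holds without the denominator $|\xi_k|$.

The theory of ML estimation for excesses runs from the tail to the estimator,
see~\cite{DFH,Zhou}. The independent increments structure of the plot found by
Wadsworth~\cite{Wadsworth} is also derived under the model. The closest results in the
opposite direction are those of Mason~\cite{Mason} and Segers~\cite{Segers} on Hill's
estimator and of Ghosh and Resnick~\cite{GR} on the mean excess plot. They are asymptotic,
and they concern explicit tail averages. The difficulty here is that the transformation is
refitted at each threshold, through equations that involve the entire tail and may have
several solutions. As far as we know, no bound like \eqref{eq:main} was available.

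Section~\ref{sec:fits} puts the three plots in a common form. Section~\ref{sec:window}
proves the basic result: a stable region of the plot is a region where the data are
$\GPD$, whatever lies beyond it. Section~\ref{sec:multiple} derives \eqref{eq:main}, a
two-sided bound for distributions, and guarantees for a threshold selection algorithm.
Section~\ref{sec:examples} shows that the basic result needs the factor $|\xi|$, and that
it can hold only for very special estimators.

\section{Transformations and fitted models}\label{sec:fits}

Samples and distributions are treated together. Let $Q$ be a non-increasing real function
on $(0,1)$ or $(0,1]$, and let $U$ be uniform on $(0,1)$. The \emph{threshold at level}
$s$ is $Q(s)$, and the excess over it is
\[
Y_s=Q(sU)-Q(s).
\]
For a distribution we take $Q(s)=\inf\{x:F(x)\geq1-s\}$. If $F$ is continuous, $Y_s$ has
law $F_{Q(s)}$. If $F$ is the empirical distribution of $x_{(1)}\leq\dots\leq x_{(n)}$, then
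$Y_{k/n}$ is uniform on the excesses of the $k$ largest values over $x_{(n-k)}$. Put
\[
h_\xi(y)=(y^{-\xi}-1)/\xi,\qquad h_0(y)=-\log y,
\]
so that $\psi h_\xi(U)$ has law $\GPD(\xi,\psi)$.

Let $Y\geq0$ be a r.v., and let $\theta\neq0$ satisfy $1+\theta Y>0$ almost surely. Define
\[
W=\frac1{1+\theta Y},\qquad \gamma_0(\theta)=-E\log W,\qquad
\gamma_i(\theta)=\frac1i\Bigl(\frac1{EW^i}-1\Bigr),\quad i=1,2 .
\]
If $Y$ is $\GPD(\xi,\psi)$ and $\theta=\xi/\psi$, then $W$ is distributed as $U^\xi$ and
$\gamma_i(\theta)=\xi$ whenever $i\xi>-1$. The parameter $\theta$ is the one used by
Grimshaw~\cite{Grimshaw}, and estimation from powers of $W$ appears in Zhang~\cite{Zhang}.

A pair $(\xi,\psi)$, with $\psi>0$ and $\theta=\xi/\psi$, is called a \emph{fit} to $Y$ by
one of the following methods when the corresponding conditions hold.
\begin{enumerate}
\item[(CV)] $\xi<1/2$, $EY=\psi/(1-\xi)$ and $\CV(Y)=c_\xi$.
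\item[(TCV)] $\xi>0$ and $\gamma_1(\theta)=\gamma_2(\theta)=\xi$.
\item[(ML)] $\xi>-1$, $\xi\neq0$ and $\gamma_0(\theta)=\gamma_1(\theta)=\xi$. If $\xi<0$ and
$-1/\theta$ is the upper endpoint of $Y$, we also admit
$\gamma_0(\theta)=\xi\leq\gamma_1(\theta)$ and speak of a \emph{boundary fit}.
\end{enumerate}

Condition (TCV) says that $Z=\xi/\psi-1/(Y+\psi/\xi)=\theta(1-W)$ has the mean and the $\CV$
of $\GPD(-\xi,\xi^2/\psi)$. This is the transformation of~\cite[Theorem~3]{CP}. A TCV fit is
therefore a preliminary estimate that is reproduced when the data are transformed with it
and the moment method is applied. No moment of $Y$ is needed.

The expected log-likelihood is $\log(\theta/\xi)-(1+1/\xi)\gamma_0(\theta)$. Its derivatives
in $\xi$ and $\theta$ are $(\gamma_0-\xi)/\xi^2$ and $\{(1+\xi)EW-1\}/(\theta\xi)$. Hence every
local maximum with $\xi>-1$, $\xi\neq0$, is an ML fit. Boundary fits do not occur in samples.

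Fits need not be unique, and the results below hold for any choice among them. Set $r=0$
for ML and $r=1$ for TCV, so that both methods equate $\gamma_r$ and $\gamma_{r+1}$.
Oscillations of the shape are measured in the unit
\[
w(\xi)=1\quad\text{for CV},\qquad w(\xi)=|\xi|\quad\text{for TCV and ML}.
\]
The positive constants $c$, $C$ and those implied by $O(\cdot)$ may change from line to
line. They never depend on $Q$, on the thresholds or on the choice of fits.

\section{Stable regions}\label{sec:window}

An estimate at one threshold depends on all the larger observations. Nevertheless,
flatness on a window of thresholds determines the distribution in that window.

\begin{thm}\label{thm:window}
Fix a method, numbers $0<\lambda'<\lambda<1$, and a compact set $K$, contained in
$(-\infty,1/2)$ for CV and in $(-1,\infty)$ otherwise. There are $\delta_0>0$ and $C$ with the
following property. Let $Q$ be arbitrary, let $s_0>\dots>s_m$ be levels with
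$s_m\leq\lambda's_0$, and let $(\xi_j,\psi_j)$ be a fit to $Y_{s_j}$, with $\xi_0\in K$. Suppose
that, for some $\delta\leq\delta_0$,
\[
|\xi_j-\xi_0|\leq\delta\,w(\xi_0),\qquad\log(s_{j-1}/s_j)\leq\delta,\qquad j=1,\dots,m .
\]
Then
\begin{align}
\Bigl|\frac{Q(s_0y)-Q(s_0)}{\psi_0}-h_{\xi_0}(y)\Bigr|&\leq C\delta
\qquad(\lambda\leq y\leq1),\label{eq:qq}\\
\bigl|\psi_j/\psi_0-(s_j/s_0)^{-\xi_0}\bigr|&\leq C\delta\qquad(s_j\geq\lambda s_0).\label{eq:scale}
\end{align}
\end{thm}

\begin{proof}
Write $\xi=\xi_0$, $X(\tau)=Q(s_0e^{-\tau})$ and $\tau_j=\log(s_0/s_j)$. For a function
$\phi$ on $[0,\infty)$ let $E_\tau\phi=\int_0^\infty\phi(\tau+t)e^{-t}\,dt$. Under $E_{\tau_j}$,
$X-X(\tau_j)$ has the law of $Y_{s_j}$. If $E_0|\phi|<\infty$, then $E_\tau\phi$ is locally
absolutely continuous and
\begin{equation}\label{eq:diff}
\frac d{d\tau}E_\tau\phi=E_\tau\phi-\phi(\tau)\quad\text{a.e.},\qquad
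E_{\tau+t}|\phi|\leq e^tE_\tau|\phi|\quad(t\geq0).
\end{equation}

It suffices to prove, for each sufficiently small $L>0$, that the conclusions hold on
$0\leq\tau\leq L$ when $\tau_m\geq4L$, with constants depending on $K$ and $L$. Indeed, take
$4L\leq\log(\lambda/\lambda')$ and $\delta_0\leq L/2$, and start again from the last grid point
in $[0,L]$, with $4\delta$ for $\delta$ and a slightly larger $K$. A bounded number of such
steps covers $[0,\log(1/\lambda)]$. The estimates are joined by
$h_\xi(yy')=h_\xi(y)+y^{-\xi}h_\xi(y')$.

\smallskip
\emph{The CV method.} This case is a discrete form of the classical inversion behind~\cite{GK}.
Let $\mu(\tau)$ and $\sigma^2(\tau)$ be the mean and variance of $X$ under $E_\tau$, and put
$M=\mu-X$. By \eqref{eq:diff}, $\mu'=M$ and $(\sigma^2)'=\sigma^2-M^2$. At $\tau_j$ we have
$M/\sigma=\sqrt{1-2\xi_j}$. Since $X$ is non-decreasing,
\[
e^{-\delta}M(\tau_{j+1})\leq M(\tau)\leq e^\delta M(\tau_j),\qquad\tau_j\leq\tau\leq\tau_{j+1}.
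\]
The upper bound gives $\sigma(\tau)/\sigma(\tau_j)=1+O(\delta)$ on this interval, and then both
bounds give $M/\sigma=\sqrt{1-2\xi}+O(\delta)$. Hence $(\log\sigma)'=\xi+O(\delta)$ and
$M(\tau)/\psi_0=e^{\xi\tau}/(1-\xi)+O(\delta)$. The conclusions follow from
$X(\tau)-X(0)=\int_0^\tau M+M(0)-M(\tau)$ and $\psi_j=(1-\xi_j)M(\tau_j)$.

\smallskip
\emph{The TCV and ML methods.} The transformation at $\tau_j$ has its pole at
$a_j=X(\tau_j)-\psi_j/\xi_j$. The aim is to show that the pole hardly moves. By an increasing
affine change of $X$, assume $a_0=0$ and $\psi_0=|\xi|$. Then $D=X\sgn\xi$ is positive,
$D(0)=1$, and $\xi^{-1}\log D$ is non-decreasing. All $\xi_j$ have the sign of $\xi$. Put
$b_j=-a_j\sgn\xi$, so that $D+b_j>0$ on $[\tau_j,\infty)$ and $\psi_j=|\xi_j|(D(\tau_j)+b_j)$.

\smallskip
\emph{Step 1: moving the pole.} If $D+b>0$ on $[\tau,\infty)$, put $W=(D(\tau)+b)/(D+b)$,
$m_i=E_\tau W^i$, and
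\[
x(\tau,b)=\begin{cases}-E_\tau\log W,&r=0,\\-\log m_1,&r=1,\end{cases}\qquad
N(\tau,b)=x(\tau,b)+\frac{\log m_{r+1}}{r+1}.
\]
Jensen's inequality gives $N\geq0$. Since $\partial_bW=W(1-W)/(D(\tau)+b)$,
\begin{equation}\label{eq:db}
\partial_bx=\frac{m_{r+1}/m_r-1}{D(\tau)+b},\qquad
\partial_bN=-\frac{m_rm_{r+2}-m_{r+1}^2}{(D(\tau)+b)\,m_rm_{r+1}} .
\end{equation}
At $\tau=\tau_j$ these formulas hold for $b$ strictly between $0$ and $b_j$, and $x,N$ are
continuous up to both ends by monotone convergence. Now $W\leq1$ if $\xi>0$ and $W\geq1$ if
$\xi<0$. With the Cauchy--Schwarz inequality, this shows that \emph{$x/\xi$ and $N$ are both
non-increasing in $b$}.

Let $\beta_i(x)=(e^{ix}-1)/i$, $\beta_0(x)=x$, and $\nu=\beta_r^{-1}-\beta_{r+1}^{-1}$. The fits satisfy
\begin{equation}\label{eq:fit}
\beta_r(x(\tau_j,b_j))=\xi_j,\qquad N(\tau_j,b_j)\leq\nu(\xi_j),
\end{equation}
with equality unless the fit is a boundary fit. As $\nu(0)=0$ and
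$\nu'(t)=t/\{(1+rt)(1+(r+1)t)\}$, we have $c\xi^2\leq\nu(\xi)\leq C\xi^2$ and
$\nu(\xi_j)=\nu(\xi)+O(\delta\xi^2)$.

\smallskip
\emph{Step 2: moving the threshold.} Keep the pole at $0$. Put $x(\tau)=x(\tau,0)$ and
$u=x+\log D$. Thus $u=E_\tau\log D$ if $r=0$ and $u=-\log E_\tau D^{-1}$ if $r=1$. Define
\[
\widetilde N(\tau)=u(\tau)+\frac1{r+1}\log\bigl(E_\tau D^{-r-1}+\omega e^\tau\bigr),
\]
where $\omega\geq0$ is chosen so that $\widetilde N(0)=\nu(\xi)$. Then
$\widetilde N(\tau)\geq N(\tau,0)$, with equality if $\omega=0$. The case $\omega>0$ arises only
if the first fit is a boundary fit. Then $\inf D=0$, and so all $b_j\geq0$. In both cases
\eqref{eq:diff} gives
\begin{equation}\label{eq:ode}
u'=\beta_r(x),\qquad\widetilde N'=\beta_r(x)-\beta_{r+1}(x-\widetilde N).
\end{equation}

We work on $[0,5L]$. If $r=0$, then $|x(\tau)|\leq E_\tau|\log D|\leq e^\tau|\xi|$. If $r=1$, then
$0\leq1-e^{-x(\tau)}\leq E_\tau(1-1/D)\leq e^\tau\xi/(1+\xi)$. So $x=O(|\xi|)$ when $L$ is small.
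It follows from \eqref{eq:ode} that $|\widetilde N'|\leq C(\xi^2+\widetilde N)$, and hence
$\widetilde N$ and $\widetilde N'$ are $O(\xi^2)$. Introduce the normalized errors
\[
f=\beta_r(x)/\xi-1,\qquad g=(\widetilde N-\nu(\xi))/\xi^2 .
\]
Both vanish at $0$, $f$ is bounded and $g$ is Lipschitz. Moreover $x/\xi$ is the Lipschitz
function $u/\xi$ minus a non-decreasing function, so
\begin{equation}\label{eq:onesided}
f(\tau')\leq f(\tau)+C(\tau'-\tau),\qquad\tau\leq\tau' .
\end{equation}

Regard $\Phi=\beta_r(x)-\beta_{r+1}(x-\nu(\xi))$ as a function of $t=\beta_r(x)$. It equals
$t+1-e^{t-\nu(\xi)}$ if $r=0$ and $t+\frac12-\frac12(1+t)^2e^{-2\nu(\xi)}$ if $r=1$. It is concave,
$\Phi(\xi)=0$ and $\Phi(0)\geq c\xi^2$. Therefore $\Phi(t)/(1-t/\xi)\geq c\xi^2$ whenever $t/\xi\geq0$
and $t\neq\xi$. Also $\Phi'(t)=O(|\xi|)$ for $t=O(|\xi|)$. Since $x/\xi\geq0$, the second equation
in \eqref{eq:ode} becomes
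\begin{equation}\label{eq:g}
g'=-qf+O(|g|),\qquad c\leq q(\tau)\leq C .
\end{equation}

\smallskip
\emph{Step 3: $g=O(\delta)$.} Let
\[
g_j=\frac{\widetilde N(\tau_j)-\nu(\xi_j)}{\xi^2}=g(\tau_j)+O(\delta),\qquad
e_j=\frac{N(\tau_j,0)-N(\tau_j,b_j)}{\xi^2}.
\]
If $b_j>0$, the $j$th fit is not a boundary fit, because $D+b_j>b_j$. If $b_j<0$, then
$\omega=0$. So \eqref{eq:fit} and Step~1 give
\begin{equation}\label{eq:sign}
b_j>0\ \Rightarrow\ g_j\geq e_j\geq0,\qquad b_j<0\ \Rightarrow\ g_j\leq e_j\leq0 .
\end{equation}
Thus $g_j>0$ implies $b_j\geq0$, and the monotonicity of $x/\xi$ then gives
$f(\tau_j)\geq\xi_j/\xi-1\geq-\delta$. Likewise $g_j<0$ implies $f(\tau_j)\leq\delta$.

Let $\tau\leq4L$ and let $C_1$ be a large constant. If $g(\tau)>C_1\delta$, then $g_j>0$ at the
next grid point, and \eqref{eq:onesided} gives $f(\tau)\geq-C\delta$. If $g(\tau)<-C_1\delta$, the
preceding grid point gives $f(\tau)\leq C\delta$. By \eqref{eq:g}, $|g|'\leq C(|g|+\delta)$
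almost everywhere on $\{|g|>C_1\delta\}$. Gronwall's inequality yields $g=O(\delta)$ on $[0,4L]$.

\smallskip
\emph{Step 4: $f=O(\sqrt\delta)$.} By \eqref{eq:g}, $\int_Iqf=O(\delta)$ for every interval
$I\subset[0,4L]$. Let $\tau\leq3L$, and let $C$ be as in \eqref{eq:onesided}. If
$f(\tau)=\eta>0$, then $\eta\leq C\tau$ and $f\geq\eta/2$ on $[\tau-\eta/(2C),\tau]$. If
$f(\tau)=-\eta<0$, then $f\leq-\eta/2$ on $[\tau,\tau+\min\{L,\eta/(2C)\}]$. In either case
$\eta=O(\sqrt\delta)$. Since $u'=\xi(1+f)$ and $u(0)=x(0)$,
\begin{equation}\label{eq:logD}
\xi^{-1}\log D(\tau)=\frac{u(\tau)-x(\tau)}\xi=\tau+\int_0^\tau f+O(|f(\tau)|).
\end{equation}
Hence $\xi^{-1}\log D(\tau)=\tau+O(\sqrt\delta)$ on $[0,3L]$.

\smallskip
\emph{Step 5: the linear bound.} For small $L$ and $\delta_0$, Step~4 shows that
$1/2\leq D\leq2$ on $[0,3L]$, and that the values of $D$ on $[2L,9L/4]$ and on $[11L/4,3L]$
differ by at least $c|\xi|$. Let $\tau_j\leq2L$, and let $b$ lie between $0$ and $b_j$ with
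$|b|\leq1/4$. If $W'$ is an independent copy of $W$ under $E_{\tau_j}$, then
\[
m_rm_{r+2}-m_{r+1}^2=\tfrac12E\{(WW')^r(W-W')^2\}\geq c\xi^2 .
\]
We have $x=O(|\xi|)$ and $N=O(\xi^2)$ at $(\tau_j,0)$ and at $(\tau_j,b_j)$. By monotonicity the
same holds at $(\tau_j,b)$, so $m_r$ and $m_{r+1}$ are $e^{O(|\xi|)}$. Now \eqref{eq:db} gives
$\partial_bN\leq-c\xi^2$ and $\partial_bx=O(|\xi|)$.

By \eqref{eq:sign} and Step~3, $c\min(|b_j|,1/4)\leq|e_j|\leq|g_j|=O(\delta)$. Thus
$b_j=O(\delta)$. Consequently $x(\tau_j)=x(\tau_j,b_j)+O(\delta|\xi|)$, that is,
$f(\tau_j)=O(\delta)$. Applying \eqref{eq:onesided} from both neighbouring grid points gives
$f=O(\delta)$ on $[0,L]$. By \eqref{eq:logD}, $\xi^{-1}\log D(\tau)=\tau+O(\delta)$ there. Finally,
\[
\frac{X(\tau)-X(0)}{\psi_0}=\frac{D(\tau)-1}\xi,\qquad
\frac{\psi_j}{\psi_0}=\frac{\xi_j}\xi\,(D(\tau_j)+b_j),
\]
and \eqref{eq:qq} and \eqref{eq:scale} follow.
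\end{proof}

Inequality \eqref{eq:qq} says that the quantile--quantile plot is straight in the window.
Together with \eqref{eq:scale} it gives
$\psi_j-\xi_j\{Q(s_j)-Q(s_0)\}=\psi_0\{1+O(\delta)\}$. So the customary second plot, of the
modified scale, is flat as soon as the shape plot is. Letting $\delta\to0$ gives a local
characterization.

\begin{cor}\label{cor:exact}
Suppose that, for one of the three methods, $Y_s$ has a fit with the same shape $\xi$ at
every level $s\in(s',s_0]$. Then $Q(s)=Q(s_0)+\psi h_\xi(s/s_0)$ on $(s',s_0]$, where $\psi$ is
the scale fitted at $s_0$. If $s'=0$, then $Y_{s_0}$ is $\GPD(\xi,\psi)$.
\end{cor}

\section{Multiple threshold inequality}\label{sec:multiple}

Joining successive windows controls the whole residual distribution. High thresholds,
where an empirical plot is noisy, enter with small weights.

\begin{thm}\label{thm:KS}
Fix a method, $0<\alpha<1$, and a compact set $K$, contained in $(-1,1/2)$ for CV and in
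$(-1,\infty)$ otherwise. Let $Q$ be arbitrary, let $s_0>\dots>s_m>s_{m+1}=0$, and let
$(\xi_j,\psi_j)$ be a fit to $Y_{s_j}$ for $j\leq m$, with $\xi_0\in K$. Then
$d(Y_{s_0},\GPD(\xi_0,\psi_0))\leq C\Delta$, where $C$ depends only on $K$ and $\alpha$, and
\[
\Delta=\max_{0\leq j\leq m}\Bigl(\frac{s_j}{s_0}\Bigr)^\alpha
\Bigl\{\min\Bigl(1,\frac{|\xi_j-\xi_0|}{w(\xi_0)}\Bigr)+1-\frac{s_{j+1}}{s_j}\Bigr\}.
\]
\end{thm}

\begin{proof}
Two facts are used, for $\xi$ in a compact subset of $(-1,\infty)$. The density of
$\GPD(\xi,1)$ is at most $1$. Also, $\overline G(x)$ is Lipschitz in $(\xi,\log\psi)$ uniformly in
$x$. Indeed, at a point where $\overline G(x)=y>0$, its two derivatives are the bounded
functions $y^{1+\xi}\partial_\xi h_\xi(y)$ and $y^{1+\xi}h_\xi(y)$.

Take $s_0=1$, and assume $\Delta\leq\delta_1$ for a small constant $\delta_1$, since otherwise there
is nothing to prove. Put $s_*=(\Delta/\delta_1)^{1/\alpha}$. As $s_m^\alpha\leq\Delta$, we have $s_m<s_*/8$.
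Let $s\geq s_*$ be a grid level. At every $s_j\geq s/8$ the term in braces is at most
$8\Delta s^{-\alpha}\leq8\delta_1$. So Theorem~\ref{thm:window} applies from $s$ down to the first grid
level below $s/4$, with $\lambda=1/2$, $\lambda'=1/4$, $\delta=C\Delta s^{-\alpha}$ and a slightly larger $K$.

Let $s'$ be the smallest grid level with $s'\geq s/2$, so that $y=s'/s\leq2/3$. Write $e(s)$
for the distance from $Y_s$ to its fitted $\GPD$. We claim that
\begin{equation}\label{eq:rec}
e(s)\leq y\,e(s')+C\delta .
\end{equation}
Rescale so that the fit at $s$ is $(\xi,1)$, with tail function $\overline G$, and put
$t=Q(s')-Q(s)$. By \eqref{eq:qq}, $t=h_\xi(y)+O(\delta)$, and so $\overline G(t)=y+O(\delta)$.
For $0\leq x<t$, \eqref{eq:qq} and the density bound give
\[
\Pr(Y_s>x)=\max\{y,\overline G(x)\}+O(\delta)=\overline G(x)+O(\delta).
\]
For $x\geq t$ we have $\Pr(Y_s>x)=y\Pr(Y_{s'}>x-t)$, while $\overline G(x)/\overline G(t)$ is the tail
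function of $\GPD(\xi,1+\xi t)$ at $x-t$. By \eqref{eq:scale}, $(\xi,1+\xi t)$ is within $O(\delta)$
of the fit at $s'$. This proves \eqref{eq:rec}.

Thus $s\,e(s)\leq s'e(s')+C\Delta s^{1-\alpha}$. Iterate from $s=1$ until the level falls below
$s_*$. The levels decrease geometrically, so $e(1)\leq C\Delta+s_*\leq C\Delta$.
\end{proof}

\subsection{Samples}

Take $\alpha=1/2$ and the levels $j/n$, $j_0\leq j\leq k$. The relative gap below $j/n$ is $1/j$,
except that the last one is $1$. This gives \eqref{eq:main}, in the following form.

\begin{cor}\label{cor:sample}
Let $K$ be as in Theorem~\ref{thm:KS} and $1\leq j_0\leq k<n$. For any $n$ real numbers, and
any fits $(\xi_j,\psi_j)$ to the $j$ largest excesses, $j_0\leq j\leq k$, with $\xi_k\in K$,
\[
\sqrt k\;d\bigl(\widehat F_k,\GPD(\xi_k,\psi_k)\bigr)\leq
C\Bigl(\sqrt{j_0}+\max_{j_0\leq j\leq k}\sqrt j\;\frac{|\xi_j-\xi_k|}{w(\xi_k)}\Bigr).
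\]
\end{cor}

Theorem~\ref{thm:KS} also applies to the statistic of~\cite{CP}. For a positive sample, with
$Q(1)=0$ and the levels $p^j$, this is
$T_m(\xi)=n\sum_{j=0}^mp^j\{\CV(Y_{p^j})-c_\xi\}^2$. Suppose that these $\CV$ are positive and that
$\xi$ lies in a compact subset of $(-1,1/2)$. The CV fits at these levels satisfy
$\min(1,|\xi_j-\xi|)\leq C|\CV(Y_{p^j})-c_\xi|$, and therefore
\[
d\bigl(Y_1,\GPD(\xi_0,\psi_0)\bigr)\leq C\Bigl\{\sqrt{T_m(\xi)/n}+(1-p)+p^{m/2}\Bigr\}.
\]
This makes precise the argument of~\cite{CP} recalled in the Introduction.

\subsection{Distributions}

For a given $\xi$, define
\begin{align*}
A_\xi(s)&=\sup_{s'\leq s}\ \inf\{|\xi'-\xi|:\xi'\text{ is the shape of a fit to }Y_{s'}\},\\
B_\xi(s)&=\sup_{s'\leq s}\ \inf_{\psi>0}d(Y_{s'},\GPD(\xi,\psi)),
\end{align*}
with $\inf\emptyset=\infty$. The first measures the flatness of the theoretical plot. The second
is the error in the Pickands--Balkema--de Haan approximation. To compare them we need the
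direct implication too, in a form that allows for sampling noise. Two ranges of shapes are
used, the smaller one being the usual range of asymptotic normality.
\[
\begin{array}{c|ccc}
&\text{CV}&\text{TCV}&\text{ML}\\\hline
I&(-1,1/2)&(0,\infty)&(-1,0)\cup(0,\infty)\\
J&(-1,1/4)&(0,\infty)&(-1/2,0)\cup(0,\infty)
\end{array}
\]

\begin{lem}\label{lem:direct}
Fix a method and a compact set $K\subset I$. Let $\xi\in K$ and $B_\xi(s)\leq\delta$, where
$\delta>0$ is small enough in terms of $K$. Let $V$ be a r.v.\ in $(0,1)$. Assume either that
$V=U$, or that $K\subset J$ and $|\Pr(V\leq y)-y|\leq\delta\sqrt y$ for $0<y<1$. Then
$Y=Q(sV)-Q(s)$ has a fit with shape $\xi+O(\delta)$.
\end{lem}

\begin{proof}
Each $s'\leq s$ has a scale $\psi(s')$ with $d(Y_{s'},\GPD(\xi,\psi(s')))\leq2\delta$. Hence
\begin{equation}\label{eq:incr}
Q(s'y)-Q(s')=\psi(s')\{h_\xi(y)+O(\delta)\},\qquad1/4\leq y\leq1 .
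\end{equation}
Computing $Q(s'y/2)-Q(s'y)$ from the two levels $s'$ and $s'y$ shows that
$\psi(s'y)=\psi(s')y^{-\xi}\{1+O(\delta)\}$ for $1/2\leq y\leq1$. By iteration,
$\psi(sy)=\psi(s)y^{-\xi}e^{O(\delta(1+|\log y|))}$ for all $y\leq1$.

If $\kappa<1/2$ and $|\phi'(y)|\leq Cy^{-1-\kappa}$, integration by parts gives
\begin{equation}\label{eq:V}
E\phi(V)=E\phi(U)+O(\delta).
\end{equation}
When $V=U$, this needs only the integrability of $\phi$. Below, $\eta>0$ is fixed and small. The
ranges $J$ and $I$ are such that \eqref{eq:V} applies to all the functions that occur.

For the CV method, add the increments \eqref{eq:incr} over the levels $2^{-j}s$ to get
\[
\{Q(sy)-Q(s)\}/\psi(s)=h_\xi(y)+O(\delta y^{-\max(\xi,0)-\eta}).
\]
By \eqref{eq:V}, the first two moments of $Y/\psi(s)$ are within $O(\delta)$ of those of
$\GPD(\xi,1)$, and the result follows.

For the other methods, put $\theta_0=\xi/\psi(s)$ if $\xi>0$. If $\xi<0$, adding all the dyadic
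increments gives $Q(0+)-Q(s')=\psi(s')\{1+O(\delta)\}/|\xi|$, and we put
$\theta_0=-1/\{Q(0+)-Q(s)\}$. In both cases
\[
1+\theta_0\{Q(sy)-Q(s)\}=y^{-\xi}e^{O(\delta(1+|\log y|))};
\]
for $\xi>0$ this follows by adding the increments, which are non-negative. The last factor is
$1+O(\delta y^{-\eta})$. By \eqref{eq:V}, $\gamma_r(\theta_0)$ and $\gamma_{r+1}(\theta_0)$ are $\xi+O(\delta)$.

Let $\theta=\theta_0e^t$ and $\Gamma(t)=\{\gamma_{r+1}(\theta)-\gamma_r(\theta)\}/\xi$, so that
$\Gamma(0)=O(\delta)$. Differentiation gives
\[
d\gamma_i/dt=(EW^i-EW^{i+1})/(EW^i)^2,\qquad i=0,1,2 .
\]
As $\delta,t\to0$, the law of $W$ approaches that of $U^\xi$. If $\xi>0$, then $W\leq1$, so
$d\gamma_r/dt$ is bounded and
\begin{equation}\label{eq:Gamma}
\Gamma'(t)\to\frac{\xi^2}{(1+(r+1)\xi)(1+(r+2)\xi)}>0,
\end{equation}
uniformly in $\xi$ by compactness. Thus $\Gamma$ has a zero $t=O(\delta)$, which gives the fit.

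Let $\xi<0$, so that $r=0$. As long as $EW\to1/(1+\xi)$, Fatou's lemma for $EW^2$ shows that
$\liminf\Gamma'$ is at least the value in \eqref{eq:Gamma}, read as $+\infty$ if $\xi\leq-1/2$. For
$t\leq0$ the condition on $EW$ holds, by Fatou's lemma and because $EW$ increases with $t$. This
settles the case $\Gamma(0)\geq0$. If $\Gamma(0)<0$, increase $t$ while $\Gamma<0$. Along the way
$d\gamma_0/dt=1-EW$ and $1\leq EW<1/(1+\gamma_0)$, so $\gamma_0=\xi+O(\delta+t)$. Since
$\gamma_0<\gamma_1\leq\gamma_1(\theta_0)$, the condition on $EW$ holds again. Hence, at some
$t=O(\delta)$, either $\Gamma$ vanishes or $-1/\theta$ reaches the endpoint of $Y$ with $\Gamma\leq0$. In
the second case monotone convergence gives a boundary fit.
\end{proof}

\begin{thm}\label{thm:equiv}
Fix a method and a compact set $K\subset I$. For every distribution, every level $s$ and every
$\xi\in K$,
\[
c\,\min\{1,A_\xi(s)\}\leq B_\xi(s)\leq C\,A_\xi(s).
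\]
\end{thm}

\begin{proof}
The first inequality is Lemma~\ref{lem:direct} with $V=U$. For the second, we may assume
$A_\xi(s)<a$ with $a$ small. Given $s'\leq s$, choose at each level not exceeding $s'$ a fit with
shape within $a$ of $\xi$. Apply Theorem~\ref{thm:KS} to the levels $s'p^j$, and let
$m\to\infty$ and then $p\to1$. It follows that $Y_{s'}$ is within $Ca$ of its fitted $\GPD$.
Replacing the fitted shape by $\xi$ costs another $Ca$.
\end{proof}

The theoretical plot therefore converges at exactly the rate of the $\GPD$ approximation,
whatever that rate is. No second order condition is involved. In particular, the linear
dependence on the oscillation in Theorem~\ref{thm:KS} cannot be improved.

\subsection{Threshold selection algorithm}

The next algorithm looks only at the shape estimates. Choose one or more methods and, for
each, a compact set $K\subset J$. Let $K^\circ$ be a compact subset of the union of their
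interiors. With CV and TCV together, $K^\circ$ can be any compact subset of $(-1,\infty)$. Given a
sample of size $n$ and a bandwidth $z\geq1$, the steps are as follows.
\begin{enumerate}
\item[(1)] Put $j_0=\lceil z^2\rceil$, and compute the fits to the $j$ largest excesses for
$j_0\leq j<n$.
\item[(2)] Call $k\in[j_0,n)$ \emph{stable} if, for one of the methods, fits can be chosen with
$\xi_k\in K$ and $|\xi_j-\xi_k|\leq z/\sqrt j$ for $j_0\leq j\leq k$.
\item[(3)] Return the largest stable $k$, denoted $\hat k$, the threshold
$\hat t=x_{(n-\hat k)}$ and the corresponding fit $(\hat\xi,\hat\psi)$. If no $k$ is stable, return
arbitrary values with $\hat\xi\in K^\circ$.
\end{enumerate}

This is Lepski's principle~\cite{Lepski}. It has been applied to Hill's estimator by Drees and
Kaufmann~\cite{DK} and by Boucheron and Thomas~\cite{BT}, and Grama and Spokoiny~\cite{GS} give
a related oracle theory for Pareto fits. The usual argument shows that the rule does not stop
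too early, as in part (b) below. It leaves open the possibility that the rule goes on to
thresholds where the shape estimate is still good but the model is wrong. Part (a) excludes
this for every distribution.

\begin{thm}\label{thm:select}
There are constants $z_0,c,C$, depending only on the chosen sets, and a universal sequence
$\pi_n\to0$, with the following property. Let $z\geq z_0\sqrt{\log\log n}$, and take an iid sample
from any continuous $F$. Then, with probability at least $1-\pi_n$:
\begin{enumerate}
\item[(a)] every stable $k$ satisfies
$d\bigl(F_{x_{(n-k)}},\GPD(\xi_k,\psi_k)\bigr)\leq Cz/\sqrt k$;
\item[(b)] every $k\in[j_0,n/2)$ such that $B_\xi(2k/n)\leq cz/\sqrt k$ for some $\xi\in K^\circ$ is
stable;
\item[(c)] for every $\xi\in K^\circ$,
\[
d\bigl(F_{\hat t},\GPD(\hat\xi,\hat\psi)\bigr)+|\hat\xi-\xi|\leq
C\min_{1\leq k<n/2}\Bigl\{B_\xi(2k/n)+\frac z{\sqrt k}\Bigr\}.
\]
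\end{enumerate}
\end{thm}

\begin{proof}
Let $S_1<S_2<\dotsb$ be the points of a unit Poisson process $\Pi$, and represent the sample as
$Q(S_i/S_{n+1})$, $i\leq n$. By the law of the iterated logarithm, the event
\[
|\Pi(t)-t|\leq2\sqrt{t\log\log n}\quad\text{for all }t\leq S_{n+1}
\]
has probability tending to one. It does not depend on $F$, and we work on it. Letting
$t\uparrow S_{j+1}$ gives $|S_{j+1}-j|\leq2(z/z_0)\sqrt{S_{j+1}}$. For large $z_0$ it follows that
$3/4\leq S_{j+1}/j\leq5/4$ when $j_0\leq j\leq n$.

The empirical law $\widehat F_j$ is that of $Q(sV)-Q(s)$, where $s=S_{j+1}/S_{n+1}\leq2j/n$ and $V$
is uniform on $\{S_i/S_{j+1}:i\leq j\}$. For $0<y<1$,
\begin{equation}\label{eq:noise}
|\Pr(V\leq y)-y|=\Bigl|\frac{\Pi(yS_{j+1})}j-y\Bigr|\leq\frac6{z_0}\,\frac z{\sqrt j}\,\sqrt y .
\end{equation}
Since $Q$ is monotone, $d(\widehat F_j,F_{x_{(n-j)}})\leq6z/(z_0\sqrt j)$. Together with
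Corollary~\ref{cor:sample}, this proves (a).

For (b), choose a method whose set $K$ contains a neighbourhood of $\xi$ of a fixed size. For
$j_0\leq j\leq k$, Lemma~\ref{lem:direct} applies by \eqref{eq:noise}, with
$\delta=\max(c,6/z_0)\,z/\sqrt j$. If $c$ and $1/z_0$ are small enough, it gives fits with
$\xi_j\in K$ and $|\xi_j-\xi|\leq z/(2\sqrt j)$. So $k$ is stable.

For (c), let $R$ be the minimum. We may assume that $R$ is small, because the left side is
bounded. Let $k_*=\lfloor(cz/R)^2\rfloor$, with $c\leq1$ as in (b). Then $k_*\geq j_0$,
$z/\sqrt{k_*}\leq CR$, and $k_*$ does not exceed the minimizer. Hence
$B_\xi(2k_*/n)\leq R\leq cz/\sqrt{k_*}$. By (b), $\hat k\geq k_*$, and (a) bounds the first term.

Now take the fits that make $\hat k$ stable. They satisfy $|\hat\xi-\xi_{k_*}|\leq CR$ and
$|\xi_j-\xi_{k_*}|\leq2z/\sqrt j$ for $j\leq k_*$. As in (a), with a slightly larger $K$, the
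residual distribution over $x_{(n-k_*)}$ is within $CR$ of a $\GPD$ with shape $\xi_{k_*}$. It is
also within $2R$ of one with shape $\xi$. Comparing the quantile ratios
$h_\xi(1/4)/h_\xi(1/2)=1+2^\xi$ of the two laws gives $|\xi_{k_*}-\xi|\leq CR$.
\end{proof}

By (a), the plot is an omnibus test. It detects every departure from the $\GPD$ family of
Kolmogorov size larger than $Cz/\sqrt k$, which is the parametric order up to the factor $z$.
If $B_\xi(s)=O(s^\rho)$ and $z=z_0\sqrt{\log\log n}$, the bound in (c) has order
$(n^{-1}\log\log n)^{\rho/(1+2\rho)}$. This is the optimal adaptive rate found by Carpentier and
Kim~\cite{CK} for the estimation of a positive index alone.

\section{Outliers and other estimators}\label{sec:examples}

The first example shows why the TCV and ML plots must be read in the unit $|\xi|$. Let
$Q(s)=1-s$ for $s\geq\varepsilon$ and $Q(s)=\varepsilon^{-1/2}$ for $s<\varepsilon$. With
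$\varepsilon=1/n$, this is an idealized uniform sample whose largest value has been moved to
$\sqrt n$. At level $s$ and $\theta=t\sqrt\varepsilon$, a Taylor expansion gives
$\gamma_r=\theta s/2+O(\varepsilon)$ and
\[
\frac{\gamma_{r+1}-\gamma_r}\varepsilon\to\frac{t^2s^2}{12}-\frac{\phi_r(t)}s,\qquad
\phi_0(t)=\log(1+t)-\frac t{1+t},\quad\phi_1(t)=\frac{t^2}{2(1+t)^2},
\]
as $\varepsilon\to0$, uniformly for $\lambda'\leq s\leq1$ and bounded $t$. The limit is negative for
small $t>0$ and positive for large $t$, uniformly in $s$. So throughout the window there are
fits with shapes between $c\sqrt\varepsilon$ and $C\sqrt\varepsilon$. The plot looks like that of
exponential data, yet no multiple of $1-y$ is close to $-\log y$ on $[\lambda,1]$. Hence
Theorem~\ref{thm:window} is false for these two methods with any unit $w$ such that
$w(\xi)/\xi\to\infty$ as $\xi\downarrow0$. The ordinary $\CV$-plot has no such weakness at zero.

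Flatness need not mean anything for other estimators. For $\xi>0$ and small $\varepsilon$, let
$Q(s)=s^{-\xi}\{1+\varepsilon\sin(2\pi\log_2s)\}$. This distribution is in no domain of attraction,
but the estimator of Pickands~\cite{Pickands},
$\log_2[\{Q(s/4)-Q(s/2)\}/\{Q(s/2)-Q(s)\}]$, equals $\xi$ at every level.

In fact the property in Theorem~\ref{thm:window} is exceptional even among smooth estimators.
Let $Q(e^{-\tau})=h_\xi(e^{-\tau})+\varepsilon\eta(\tau)$, where $\eta$ is smooth on $[0,\infty)$ with
bounded support. Say that an estimator has \emph{kernel} $\kappa$ at $\xi$ if, for all such
$\eta$, its value at level $e^{-\tau}$ is
\[
\xi+\varepsilon e^{-\xi\tau}\int_0^\infty\{\eta(\tau+t)-\eta(\tau)\}\kappa(t)\,dt+o(\varepsilon),
\]
uniformly for bounded $\tau$. This is the form taken by the influence function expansion of a
smooth scale invariant functional of the excesses.

\begin{thm}\label{thm:rare}
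Let an estimator have at $\xi$ a kernel $\kappa$ that is smooth and integrable on $[0,\infty)$,
with $\int\kappa\neq0$. Suppose that conclusion \eqref{eq:qq} of Theorem~\ref{thm:window} holds
for it, for all $\lambda'<\lambda$, with $w=1$ and $K$ a neighbourhood of $\xi$. Then
$\kappa''+a\kappa'+b\kappa=0$ for some constants $a,b$.
\end{thm}

\begin{proof}
Put $k=\kappa/\int\kappa$, and let $\rho$ be the smooth solution of the Volterra equation
$\rho=k+\rho*k$ on $[0,\infty)$. Given $L>0$ and a smooth $\phi$ with compact support in
$(L,\infty)$, put
\[
\eta(\tau)=\phi(\tau)+\int_\tau^\infty\phi(t)\rho(t-\tau)\,dt .
\]
Then $\int_0^\infty\{\eta(\tau+t)-\eta(\tau)\}k(t)\,dt=-\phi(\tau)$, so the plot is
$\xi+o(\varepsilon)$ on $[0,L]$. By \eqref{eq:qq} with $\delta=o(\varepsilon)$, the function
$\eta-\eta(0)$ is a multiple of $h_\xi(e^{-\tau})$ on $[0,L)$. Thus $\eta''(0)=\xi\eta'(0)$, which
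reads $\int\phi\,(\rho''+\xi\rho')=0$. As $L$ and $\phi$ are arbitrary, $\rho''+\xi\rho'=0$. Applying
this differential operator to $\rho=k+\rho*k$ gives
$k''+\{\xi+\rho(0)\}k'+\{\rho'(0)+\xi\rho(0)\}k=0$.
\end{proof}

So the kernel must be a combination of two exponentials, possibly complex or confluent. For
the TCV and ML methods these come from the two powers $W^{r+1}$ and $W^{r+2}$. A non-zero kernel
that vanishes for large $t$, as when the largest observations are smoothly trimmed, is never
of this form.

The practical conclusions are these. A flat likelihood plot or $\CV$-plot is evidence of fit,
in proportion to its flatness. The ordinary and transformed $\CV$-plots of~\cite{CP} together
give this evidence for every extreme value index, and near $\xi=0$ the ordinary $\CV$-plot is
safer than the likelihood plot. The constants have not been computed. The results fix orders of
magnitude, and significance levels for a given sample size still have to be simulated.

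\end{document}
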